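# A One-Coin Proof that Projected Cycle Inequalities Tighten the Local Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Sontag and Jaakkola that their projected cycle inequalities hold on the marginal polytope of a discrete Markov Random Field (MRF), and that each one coming from a chordless cycle cuts off part of the local polytope. The original argument reduces to binary variables and then applies the Barahona–Mahjoub theorem on facets of the cut polytope. We instead write down a violating point using one fair bit, adapting the classical frustrated cycle. The proof takes two short paragraphs and uses no outside result. It also covers cycles with chords, and it gives the largest possible violation.

## 1 Introduction

Inference in an MRF can be posed as optimization over the *marginal polytope*, whose points are the node and edge marginals of joint distributions. Since this set is hard to describe, many algorithms replace it with the *local polytope*, in which the marginals need only agree where they overlap.

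Sontag and Jaakkola [12] narrowed the gap between the two. They split the values of each variable into two classes and imposed the cycle inequalities of the cut polytope on the resulting bits. Two theorems support this construction. Their Theorem 1 shows that the constraints are valid. Their Theorem 2, which we take as the main theorem, shows that each constraint coming from a chordless cycle removes a point of the local polytope.

Their proof of Theorem 2 is indirect. It restricts every variable to two values and identifies the resulting polytope with a binary marginal polytope. It then quotes the theorem of Barahona and Mahjoub [5] that chordless cycle inequalities define facets. Finally, it argues that such a facet cannot be a facet of the local polytope. This is the only published proof of the general statement that we know of.

We prove both theorems from the definitions. The left side of a cycle inequality adds up the failure probabilities of some parity equations, one per edge. A joint assignment must fail one of them, whereas a locally consistent point can satisfy each equation separately with a fair coin. For a single cycle of binary variables this idea is well known, and we credit its sources in Section 3. Our contribution is to apply it directly to arbitrary graphs, domains and partitions, which removes all three steps above.

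## 2 Background

**Marginal and local polytopes.** Let $G=(V,E)$ be a finite simple graph, with each edge written as $(i,j)$ in a fixed order. Variable $x_i$ takes values in a finite set $\chi_i$. A point $\mu\in\mathrm{LOCAL}(G)$ consists of a distribution $\mu_i$ on $\chi_i$ for each node, and a distribution $\mu_{ij}$ on $\chi_i\times\chi_j$ for each edge, such that the two marginals of $\mu_{ij}$ are $\mu_i$ and $\mu_j$.

The *marginal vector* of a random assignment $X=(X_i)_{i\in V}$ lists the laws of $X_i$ for $i\in V$ and of $(X_i,X_j)$ for $(i,j)\in E$. The marginal polytope $\mathcal M\subseteq \mathrm{LOCAL}(G)$ is the set of all marginal vectors. For binary variables on a graph $H$ we denote it by $\mathcal M_{\{0,1\}}(H)$.

**Projection graphs.** A *partition* of variable $i$ is a surjective map $\sigma:\chi_i\to\{0,1\}$. Suppose that some partitions have been selected for each variable. They are the nodes of the *projection graph* $G_\pi$ of [12], in which a partition of $i$ is adjacent to a partition of $j$ whenever $(i,j)\in E$. A *single* projection graph has exactly one partition $\pi_i$ per variable, so we can identify it with $G$.

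**Cycle inequalities.** Take a single projection graph, a cycle with edge set $C$, and a subset $F\subseteq C$ of odd size. The associated cycle inequality, Eq. (5) of [12], is

$$
L(\mu):=\sum_{(i,j)\in C\setminus F}\mu_{ij}\big(\pi_i(x_i)\ne\pi_j(x_j)\big)+\sum_{(i,j)\in F}\mu_{ij}\big(\pi_i(x_i)=\pi_j(x_j)\big)\ \ge\ 1. \tag{1}
$$

We write $\oplus$ for addition modulo 2.

## 3 Direct proofs for non-binary MRFs

The theorems in this section are numbered as in [12]. For a single projection graph we fix, as that paper does, one value on each side of each partition. That is, we choose $r_i(0),r_i(1)\in\chi_i$ with

$$
\pi_i(r_i(b))=b \qquad (b=0,1).
$$

**Definition 1.** The linear map $\Psi_\pi$ sends $\mu$ to the vector $\mu'$ on $G_\pi$ given by

$$
\mu'_{\sigma}(a)=\mu_i\big(\sigma(x_i)=a\big),\qquad \mu'_{\sigma\tau}(a,b)=\mu_{ij}\big(\sigma(x_i)=a,\ \tau(x_j)=b\big),
$$

where $\sigma$ and $\tau$ are partitions of $i$ and $j$. (In [12] only the coordinates with $a=b=1$ are listed. By local consistency they determine the others.)

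**Theorem 1.** *Every projection graph satisfies $\Psi_\pi(\mathcal M)\subseteq\mathcal M_{\{0,1\}}(G_\pi)$. Equality holds for single projection graphs.*

*Proof.* If $\mu$ is the marginal vector of $X$, then $\Psi_\pi(\mu)$ is by definition the marginal vector of the bits $\sigma(X_i)$. For a single projection graph, every random bit vector $Z$ arises in this way, from $X_i=r_i(Z_i)$. $\square$

Theorem 1 of [12] speaks of the "image" of $\Psi_\pi$, but the inclusion is what is meant: the authors point out that equality fails for general projection graphs.

We now prove the main theorem. The proof does not use Theorem 1.

**Theorem 2.** *Fix a single projection graph, a cycle $C$ with or without chords, and a set $F\subseteq C$ of odd size. Then $L\ge 1$ on $\mathcal M$, while $L(\mu)=0$ for some $\mu\in\mathrm{LOCAL}(G)$. In particular, this $\mu$ lies in $\mathrm{LOCAL}(G)\setminus\mathcal M$ and violates (1).*

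*Proof.* Put $f_{ij}=1$ on $F$ and $f_{ij}=0$ on $E\setminus F$. The term of $L(\mu)$ at an edge $(i,j)\in C$ is the probability under $\mu_{ij}$ that the equation

$$
\pi_i(x_i)\oplus\pi_j(x_j)=f_{ij} \tag{2}
$$

fails. No assignment satisfies (2) on all of $C$: each node of the cycle occurs twice and $|F|$ is odd, so adding the equations would give $0=1$. For any random assignment, the failure probabilities therefore sum to at least 1. Thus $L\ge1$ on $\mathcal M$.

Now let $B$ be a fair bit, and for all nodes and edges of $G$ set

$$
\mu_i=\text{law of } r_i(B),\qquad \mu_{ij}=\text{law of }\big(r_i(B),\ r_j(B\oplus f_{ij})\big). \tag{3}
$$

Since $B\oplus f_{ij}$ is also a fair bit, $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$, so $\mu\in\mathrm{LOCAL}(G)$. Since $B\oplus(B\oplus f_{ij})=f_{ij}$, the pair in (3) always satisfies (2), so $L(\mu)=0$. $\square$

As $L$ is a sum of probabilities, no point of $\mathrm{LOCAL}(G)$ violates (1) by more.

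**Related work.** The inequalities, the projection graph and the choice of two values per variable come from [12], which builds on the aggregation of values by Althaus et al. [2] and Koster et al. [7]. The parity argument is the usual justification of the binary cycle inequalities [5]. Reading such an inequality as a union bound over contradictory conditions is the viewpoint of Abramsky and Hardy [1].

When $G$ is itself a cycle and the variables are binary, the point (3) is classical. On a triangle it is the standard example of locally consistent marginals with no joint distribution [13]. On a 4-cycle it is the Popescu–Rohrlich box [10], whose maximal violation is derived by the union bound in [1]. Araújo et al. [3] show that these points are exactly the fractional vertices of the local polytope of a binary cycle of any length, and they match them with the cycle inequalities. In that special case our proof is the familiar one, and we claim no improvement on it.

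Also for binary variables, Padberg [9] proved that the local polytope has half-integral vertices. Avis et al. [4, Proposition 4] used uniform node marginals to realize arbitrary edge correlations on complete bipartite graphs. Choudhary et al. [6] study the finer question of lifting facets to more variables and more values. Frustrated cycles in projection graphs are used to tighten dual relaxations in [11, 8]. Our proofs do not rely on any of these results.

## 4 Generalization to larger projection graphs

The proofs of the theorems of [12] are now complete. We add one extension that the explicit formula (3) makes easy.

A cycle in a general projection graph may pass through several partitions of the same variable. Its inequality is again (1), where an edge $(\sigma,\tau)$ lying over $(i,j)\in E$ uses $\sigma$ and $\tau$ in place of $\pi_i$ and $\pi_j$. The first paragraph of the proof of Theorem 2 applies unchanged and gives $L\ge1$ on $\mathcal M$. Theorem 2 of [12] does not say whether these inequalities cut the local polytope.

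**Theorem 3.** *Let $C$ be a cycle in any projection graph. Suppose that it contains at most two partitions of each variable and at most one edge over each edge of $G$. Then, for every $F\subseteq C$ of odd size, some $\mu\in\mathrm{LOCAL}(G)$ has $L(\mu)=0$.*

*Proof.* For any two partitions $\sigma,\sigma'$ of a variable, some pair of values is separated by both. Indeed, take $s,t$ separated by $\sigma$. If $\sigma'(s)=\sigma'(t)$, take $u$ on the other side of $\sigma'$. Then $\sigma'$ separates $u$ from both $s$ and $t$, and $\sigma$ separates $u$ from one of them.

We may therefore choose $r_i(0),r_i(1)$ separated by every partition of $i$ on $C$. Each such partition $\sigma$ satisfies $\sigma(r_i(b))=b\oplus c_\sigma$ for a constant bit $c_\sigma$. If an edge $e=(\sigma,\tau)$ of $C$ lies over $(i,j)$, it is the only one, and we put $f_{ij}=\mathbf 1[e\in F]\oplus c_\sigma\oplus c_\tau$. Put $f_{ij}=0$ on the other edges of $G$.

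Formula (3) again defines a point of $\mathrm{LOCAL}(G)$. On each edge $e=(\sigma,\tau)$ of $C$ we have

$$
\sigma(r_i(B))\oplus\tau(r_j(B\oplus f_{ij}))=\mathbf 1[e\in F],
$$

so every term of $L(\mu)$ is zero. $\square$

Neither hypothesis can simply be dropped, as the following examples show.

**Repeated edges.** Let $G$ be one edge between two ternary variables, each with two partitions. Then $G_\pi$ is a 4-cycle. Since $\mathrm{LOCAL}(G)=\mathcal M$, no locally consistent point violates its inequalities.

**Three partitions of a variable.** Let $G$ consist of three triangles that share only a ternary variable $x_0$, the other six variables being binary. Let $\sigma_s$ be the indicator of $x_0=s$. Let $C$ be the 9-cycle that runs from $\sigma_0$ to $\sigma_1$ through the first triangle, on to $\sigma_2$ through the second, and back to $\sigma_0$ through the third. Take $F=C$.

Given $\mu\in\mathrm{LOCAL}(G)$, let $q_v$ be the probability that the bit at node $v$ of $C$ equals 1. On an edge $(v,w)$, the probabilities of $00$ and $11$ differ by $1-q_v-q_w$, so the edge contributes at least $|1-q_v-q_w|$ to $L$. Each of the three paths $\sigma_s,v,w,\sigma_t$ thus contributes at least

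$$
(1-q_{\sigma_s}-q_v)-(1-q_v-q_w)+(1-q_w-q_{\sigma_t})=1-q_{\sigma_s}-q_{\sigma_t}.
$$

Since $q_{\sigma_0}+q_{\sigma_1}+q_{\sigma_2}=1$, these bounds sum to 1. Hence the inequality holds on all of $\mathrm{LOCAL}(G)$.

## 5 Conclusion

The main theorem of [12] rests on two elementary facts. Parity equations around a cycle are inconsistent when their right sides have odd sum, and a flipped fair bit is still fair. The first makes the projected cycle inequalities valid, and the second supplies a locally consistent point that violates any prescribed one in a single projection graph. We leave open a complete description of the cycles in larger projection graphs whose inequalities cut the local polytope.
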